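# The Kipnis–Varadhan Central Limit Theorem Without Martingales

Claude

*Autonomous unpublished manuscript*

**Abstract.** Averages of a square-integrable function along a stationary, irreducible, reversible Markov chain are asymptotically normal whenever their asymptotic variance is finite. This theorem of Kipnis and Varadhan is the foundation of Geyer's *Practical Markov Chain Monte Carlo*. We prove it as one proves the central limit theorem for independent samples, by expanding a characteristic function to second order. The dependence is controlled by one telescoping inequality. The proof of normality uses no martingale, resolvent, spectral theorem or ergodic theorem. Two supplements give elementary proofs of Geyer's results on initial sequences, with the nondegeneracy and decay conditions they need, and a short martingale proof of the functional limit theorem.

*Key words and phrases:* Reversible Markov chain, central limit theorem, characteristic function, asymptotic variance, initial sequence estimator.

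## 1. INTRODUCTION

Markov chain Monte Carlo estimates an expectation by a time average,

$$\mu=\int g\,dP,\qquad \hat\mu_n=\frac1n\sum_{r=1}^n g(X_r),$$

where $X_1,X_2,\dots$ is a Markov chain with stationary distribution $P$. Geyer (1992) argued that one long run supplies both the estimate and its standard error. His argument rests on his Theorem 2.1, the central limit theorem (CLT) of Kipnis and Varadhan (1986), which he quotes without proof. We take this as the main theorem of his paper.

The proofs known to us all have two stages. Following Gordin and Lifšic (1978), the sum is approximated by a martingale. A CLT for martingales is then invoked, and this in turn relies on the ergodic theorem. Kipnis and Varadhan construct the martingale by resolvents and spectral calculus; see also Komorowski, Landim and Olla (2012). Gordin and Peligrad (2011), Longla (2013) and Waymire (2025) organize the approximation in other ways. The simplest version we know is that of Cattiaux, Chafaï and Guillin (2012), for diffusions, in which the approximation error is bounded by a tail of the integrated autocovariance.

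Here neither stage is needed. Each step of the chain transforms the conditional characteristic function of the sum by applying the transition operator and then multiplying by a function of modulus one. The multiplication preserves the norm, so the losses of squared norm caused by the transition operator add up to at most one. Together with a tail of the autocovariance series, this bounds the error made in treating successive blocks as independent.

Several ingredients have precedents. The recursion for characteristic functions goes back to Nagaev (1957), who analyzed it under a spectral gap. The duality inequality (2.6) is a form of the finite variance condition of Kipnis and Varadhan. Brown, Rosenthal and Zhou (2026, Lemma 2.4) bound the same loss of norm for geometrically stopped sums, and use the bound to construct a martingale. The contribution here is to combine these ingredients into a direct proof of normality.

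Section 2 contains the whole proof. The later sections are not needed for it.

## 2. THE CENTRAL LIMIT THEOREM

Let the chain be stationary and reversible. Its transition operator $Q$ is then a self-adjoint contraction on $L^2(P)$, with inner product $\langle u,v\rangle=\int\bar uv\,dP$. We write $\|\cdot\|$ for the $L^2$ norm of a function or a random variable. For real $g\in L^2(P)$, put $f=g-\mu$ and $f_t=Q^tf$. The autocovariances $\gamma_t=\gamma_{-t}=\langle f,f_t\rangle$ satisfy

$$\langle f_a,f_b\rangle=\gamma_{a+b}. \tag{2.1}$$

Let $E_g$ be the spectral measure on $[-1,1]$, so that $\gamma_t=\int\lambda^{|t|}dE_g(\lambda)$. It serves only to express one of the formulas for the variance.

**Theorem 2.1** (Kipnis and Varadhan, 1986). *Let the chain be stationary, irreducible and reversible, and let $g\in L^2(P)$. Then*

$$n\operatorname{Var}\hat\mu_n\to\sigma^2=\sum_{t=-\infty}^{\infty}\gamma_t=\int\frac{1+\lambda}{1-\lambda}\,dE_g(\lambda)\in[0,\infty].$$

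*When $\sigma^2<\infty$, the law of $\sqrt n(\hat\mu_n-\mu)$ converges to $N(0,\sigma^2)$.*

Geyer takes $E_g$ to live on $(-1,1)$. Then $\gamma_t\to0$, and the series is the limit of its partial sums. We also allow periodic chains, for which the series is read in the Cesàro sense.

Irreducibility enters only through the fact that

$$u\in L^2(P)\text{ and }Qu=u\quad\text{imply that $u$ is constant almost everywhere.} \tag{2.2}$$

Indeed, for real $u$ with $Qu=u$ we have $E[u(X_1)-u(X_t)]^2=0$ for all $t$. The stationary chain therefore never passes between $\{u>c\}$ and its complement, and by irreducibility one of these sets is null.

### 2.1 The Variance as a Sum of Squares

Write

$$S_n=\sum_{r=1}^nf(X_r),\qquad V_n=ES_n^2,\qquad h_t=f_t+f_{t+1},$$

and define

$$\sigma^2=\sum_{t\ge0}\|h_t\|^2 .$$

By (2.1), $\|h_t\|^2=\gamma_{2t}+2\gamma_{2t+1}+\gamma_{2t+2}$. Since $V_{n+1}-V_n=\sum_{|t|\le n}\gamma_t$, we get

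$$\frac{V_{2m+1}-V_{2m-1}}2=\sum_{|t|<2m}\gamma_t+\gamma_{2m}=\sum_{t<m}\|h_t\|^2\to\sigma^2 . \tag{2.3}$$

Averaging over $m$ gives $V_n/n\to\sigma^2$ along odd $n$. Even $n$ follow because $|\sqrt{V_{n+1}}-\sqrt{V_n}|\le\|f\|$.

The ratio $V_n/n$ is the Cesàro mean of the symmetric partial sums of $\sum\gamma_t$. If $\gamma_t\to0$, then (2.3) shows that these partial sums themselves tend to $\sigma^2$. The integral formula follows by summing $\|h_t\|^2=\int\lambda^{2t}(1+\lambda)^2dE_g(\lambda)$ over $t$, by monotone convergence. This proves the first assertion.

### 2.2 Conditional Characteristic Functions

For real $\theta$ and $j\ge0$, let

$$\psi_j(x)=E\big(e^{i\theta S_j}\mid X_1=x\big),\qquad \varphi_j=\int\psi_j\,dP=Ee^{i\theta S_j}.$$

Then $\psi_0=1$, $|\psi_j|\le1$ and, by the Markov property,

$$\psi_{j+1}=e^{i\theta f}\,Q\psi_j . \tag{2.4}$$

Applying $|e^{ia}-1|\le|a|$ to the definition and to (2.4) gives

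$$\|\psi_{j+1}-\psi_j\|\le|\theta|\,\|f\|,\qquad \|\psi_{j+1}-Q\psi_j\|\le|\theta|\,\|f\|. \tag{2.5}$$

The two lemmas below deal with the linear and the quadratic term of a Taylor expansion.

**Lemma 2.2.** *For every $\theta$ and every real $h\in L^2(P)$,*

$$\sum_{j\ge0}|\langle h,\psi_j\rangle|^2\le\sum_{m\ge0}\|Q^mh\|^2 .$$

To prove this, call the right side $C$ and suppose that it is finite. The Hermitian form

$$B(u,v)=\langle u,v\rangle-\langle Qu,Qv\rangle=\langle u-Q^2u,v\rangle$$

is nonnegative because $Q$ is a contraction. For $w=\sum_{m<l}Q^{2m}h$ we have $w-Q^2w=h-Q^{2l}h$, so

$$B(w,w)=\sum_{m<l}\big(\|Q^mh\|^2-\|Q^{m+l}h\|^2\big)\le C .$$

The Cauchy–Schwarz inequality for $B$ gives $|\langle h-Q^{2l}h,v\rangle|^2\le C\,B(v,v)$. Since $C$ is finite, $Q^{2l}h\to0$ as $l\to\infty$, and hence

$$|\langle h,v\rangle|^2\le C\big(\|v\|^2-\|Qv\|^2\big). \tag{2.6}$$

Take $v=\psi_j$. By (2.4), $\|Q\psi_j\|=\|\psi_{j+1}\|$, so the sum over $j$ telescopes to at most $C\|\psi_0\|^2=C$. ∎

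**Lemma 2.3.** *For every real $y\in L^1(P)$,*

$$\sup_j\Big|\int y\,(\psi_j-\varphi_j)\,dP\Big|\to0\qquad\text{as }\theta\to0 .$$

Because $|\psi_j-\varphi_j|\le2$, the functions $y$ with this property form a closed subspace of $L^1(P)$. It contains the constants. It also contains $y=w-Qw$ for $w\in L^2(P)$, since the integral is then $\langle w,\psi_j-Q\psi_j\rangle$, which has modulus at most $2|\theta|\,\|f\|\,\|w\|$ by (2.5). A function in $L^2(P)$ orthogonal to all of these is fixed by $Q$ and has mean zero, so it vanishes by (2.2). Their span is therefore dense in $L^2(P)$, and hence in $L^1(P)$. ∎

### 2.3 The Normal Limit

Suppose that $\sigma^2<\infty$, so that

$$\varepsilon_t=\Big(\sum_{m\ge t}\|h_m\|^2\Big)^{1/2}\to0 .$$

Fix a real number $s\ne0$ and an even block length $k\ge2$. Put

$$\theta=s/\sqrt n,\qquad \rho=\exp\{-\theta^2V_k/(2k)\},$$

and let $n\to\infty$. By the Markov property,

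$$\varphi_{j+k}=E\big[e^{i\theta S_k}\psi_j(X_{k+1})\big].$$

Substitute the expansion $e^{i\theta S_k}=1+i\theta S_k-\tfrac12\theta^2S_k^2+o(\theta^2)$, which holds in $L^1$ because $V_k<\infty$. The constant term contributes $\varphi_j$. For the linear term, self-adjointness gives

$$E[S_k\psi_j(X_{k+1})]=\langle f_1+\dots+f_k,\psi_j\rangle=\langle h_1+h_3+\dots+h_{k-1},\psi_j\rangle .$$

For the quadratic term, Lemma 2.3 with $y(x)=E(S_k^2\mid X_{k+1}=x)$ gives

$$E[S_k^2\psi_j(X_{k+1})]=V_k\varphi_j+o(1).$$

Since $\rho^k=1-\tfrac12\theta^2V_k+o(\theta^2)$, we conclude that, uniformly in $j$,

$$\varphi_{j+k}-\rho^k\varphi_j=i\theta\,\langle h_1+h_3+\dots+h_{k-1},\psi_j\rangle+o(1/n). \tag{2.7}$$

Multiply (2.7) by $\rho^{n-k-j}\le1$ and sum over $0\le j\le n-k$. The left side telescopes to

$$\sum_{a=0}^{k-1}\big(\rho^a\varphi_{n-a}-\rho^{n-a}\varphi_a\big)=k(\varphi_n-\rho^n)+o(1),$$

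because $\rho\to1$, $\varphi_0=1$ and $|\varphi_{j+1}-\varphi_j|\le|\theta|\,\|f\|$. On the right side, $Q^mh_t=h_{t+m}$, so the Cauchy–Schwarz inequality and Lemma 2.2 give

$$|\theta|\sum_{j<n}|\langle h_t,\psi_j\rangle|\le|\theta|\sqrt n\,\varepsilon_t=|s|\,\varepsilon_t .$$

Therefore

$$\limsup_{n\to\infty}\Big|Ee^{isS_n/\sqrt n}-e^{-s^2V_k/(2k)}\Big|\le|s|\,\frac{\varepsilon_1+\varepsilon_3+\dots+\varepsilon_{k-1}}k .$$

As $k\to\infty$, the right side tends to zero and $V_k/k\to\sigma^2$. Thus $Ee^{isS_n/\sqrt n}\to e^{-s^2\sigma^2/2}$, and Lévy's continuity theorem completes the proof of Theorem 2.1. ∎

**Remark 2.1.** By Lemma 2.3 the normal limit also holds for any starting distribution with a density with respect to $P$. For a Harris recurrent chain it holds for every starting distribution $\nu$. In that case the Cesàro averages of $\nu Q^t$ converge to $P$ in total variation (Meyn and Tweedie, 1993, Chapter 13). Given $\delta>0$, some $\nu Q^t$ therefore has singular part of mass less than $\delta$. By Lemma 2.3, $E_\nu e^{i\theta S_n}=\int\psi_{n-t}\,d(\nu Q^t)+o(1)$ is then within $2\delta+o(1)$ of $\varphi_n$.

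## 3. ESTIMATING THE VARIANCE

Geyer's variance estimators use the shape of the sequence $\Gamma_m=\gamma_{2m}+\gamma_{2m+1}$. His Theorems 3.1 and 3.2 can also be proved from (2.1) without spectral theory. The arguments are more elementary than his, though not shorter. The assumptions of Theorem 2.1 remain in force.

### 3.1 Paired Autocovariances

**Theorem 3.1.** *The sequence $\Gamma_m$ is nonnegative, nonincreasing and convex. If $\Gamma_1>0$, it is strictly positive, strictly decreasing and strictly convex.*

Geyer asserts strictness without the condition $\Gamma_1>0$. The condition cannot be omitted, since independent samples have $\Gamma_m=0$ for all $m\ge1$.

For the proof, let $N(u)=\langle u,u+Qu\rangle=\tfrac12E[u(X_1)+u(X_2)]^2$. By (2.1),

$$\Gamma_m=N(f_m)\ge0,\qquad \Gamma_m-2\Gamma_{m+1}+\Gamma_{m+2}=N(f_m-f_{m+2})\ge0 .$$

A bounded convex sequence is nonincreasing, which gives the first assertion.

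If $N(u)=0$, conditioning on $X_1$ shows that $u+Qu=0$. A vanishing second difference thus gives $(I-Q)Q^m(I+Q)^2f=0$, and then $Q^m(I+Q)^2f=0$ by (2.2). Hence a power of $A=Q+Q^2$ annihilates $f$. A self-adjoint operator has the same kernel as its powers, because $\|Au\|^2=\langle u,A^2u\rangle$. So $Af=0$ and $\Gamma_1=\langle f_1,Af\rangle=0$.

When $\Gamma_1>0$ the sequence is therefore strictly convex. Being nonincreasing and nonnegative, it is then strictly decreasing and strictly positive. ∎

### 3.2 Initial Sequence Estimators

Let $\hat\gamma_t$ be the empirical autocovariances with divisor $n$, and put $\hat\Gamma_m=\hat\gamma_{2m}+\hat\gamma_{2m+1}$. The Cauchy–Schwarz inequality gives $\hat\Gamma_0\ge0$. Let $K\ge0$ be the largest integer such that $\hat\Gamma_1,\dots,\hat\Gamma_K$ are all positive. Geyer's three estimators have the form

$$\hat\sigma_n^2=-\hat\gamma_0+2\sum_{m\ge0}\tilde\Gamma_m .$$

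Here $\tilde\Gamma$ is the sequence $\hat\Gamma_0,\dots,\hat\Gamma_K,0$, or its running minimum, or its greatest convex minorant, continued by zeros.

**Theorem 3.2.** *If $\gamma_t\to0$, each of the three estimators satisfies $\liminf_n\hat\sigma_n^2\ge\sigma^2$ almost surely.*

The stationary chain is ergodic by (2.2), so Birkhoff's theorem gives $\hat\gamma_t\to\gamma_t$ for all $t$ almost surely. Fix $m$ with $\Gamma_m>0$. Since $\Gamma$ is convex and tends to zero, $\Gamma_{m+1}<\Gamma_m$. Hence

$$L(j)=\max\{0,\ \Gamma_m+(j-m)(\Gamma_{m+1}-\Gamma_m)\}$$

is a convex, nonincreasing minorant of $\Gamma$, supported on a finite initial segment.

For $0<c<1$ and large $n$ we have $\hat\Gamma_j>cL(j)$ on that segment. Then $cL$ lies below $\hat\Gamma_0,\dots,\hat\Gamma_K,0$, and so below each version of $\tilde\Gamma$. Thus $\liminf_n\tilde\Gamma_m\ge L(m)=\Gamma_m$. All the $\tilde\Gamma_m$ are nonnegative and $\sigma^2=-\gamma_0+2\sum\Gamma_m$, so Fatou's lemma finishes the proof. ∎

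## 4. DISCUSSION OF THE MARTINGALE PROOFS

Geyer remarks that Kipnis and Varadhan also obtain a functional CLT. That statement goes beyond Theorem 2.1, and Section 2 does not prove it. It has a short proof if one grants the following result (Billingsley, 1999, Theorem 18.3). For a martingale $M_n$ with $M_0=0$ and stationary ergodic differences of variance $\tau^2<\infty$, the process $M_{\lfloor nt\rfloor}/\sqrt n$ converges weakly in $D[0,1]$ to $\tau W_t$, where $W$ is standard Brownian motion.

**Theorem 4.1** (Kipnis and Varadhan, 1986). *Under the assumptions of Theorem 2.1, with $\sigma^2<\infty$, the process $S_{\lfloor nt\rfloor}/\sqrt n$ converges weakly in $D[0,1]$ to $\sigma W_t$.*

We use the decomposition of Cattiaux, Chafaï and Guillin (2012) but omit their construction of a limiting martingale. Instead we let $n\to\infty$ first, the order of limits advocated by Waymire (2025). With $w=f_0+\dots+f_{k-1}$, we have $w-Qw=f-f_k$. Hence

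$$S_j=M_j+R_j+w(X_1)-w(X_{j+1}), \tag{4.1}$$

where

$$M_j=\sum_{r=1}^j[w(X_{r+1})-Qw(X_r)],\qquad R_j=\sum_{r=1}^jf_k(X_r).$$

The process $M$ is a martingale with stationary ergodic differences. Write $\tau_k=\|M_1\|$. Section 2.1 applied to $f_k$ gives $\|R_n\|/\sqrt n\to\varepsilon_k$, so $|\tau_k-\sigma|\le\varepsilon_k$ by (4.1). This already reduces the ordinary CLT to the martingale CLT.

For paths we use the forward–backward device of Lyons and Zheng (1988) and Wu (1999). Put

$$T_j(u)=\sum_{r=1}^j[u(X_r)+u(X_{r+1})],\qquad M_j^*=\sum_{r=1}^j[w(X_r)-Qw(X_{r+1})].$$

Then $T_j(f)=M_j+M_j^*+T_j(f_k)$. By reversibility, $(M_n^*-M_{n-j}^*)_{j\le n}$ has the law of $(M_j)_{j\le n}$. Doob's inequality $\|\max_{j\le n}|M_j|\|\le2\|M_n\|$ therefore yields

$$\Big\|\max_{j\le n}|T_j(f)|\Big\|\le5\tau_k\sqrt n+n\sqrt{2\Gamma_k}.$$

Let $k\to\infty$ with $n$ fixed. Since $\Gamma_k=\langle f_k,h_k\rangle\to0$, the bound becomes $5\sigma\sqrt n$. Applied to $f_k$ in place of $f$, it reads $\|\max_{j\le n}|T_j(f_k)|\|\le5\varepsilon_k\sqrt n$.

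Now $2R_j=T_j(f_k)+f_k(X_1)-f_k(X_{j+1})$. The end terms here and in (4.1) are uniformly $o(\sqrt n)$ in $L^2$, because for $u\in L^2(P)$ and every $c>0$,

$$E\max_{j\le n}u(X_j)^2\le c^2+n\int_{|u|>c}u^2\,dP .$$

Consequently

$$\limsup_{n\to\infty}\frac1{\sqrt n}\Big\|\max_{j\le n}|S_j-M_j|\Big\|\le\tfrac52\varepsilon_k .$$

For fixed $k$ the rescaled martingale converges to $\tau_kW$. Since $\tau_k\to\sigma$ and $\varepsilon_k\to0$, testing against bounded Lipschitz functions on $D[0,1]$ proves the theorem. ∎

## 5. GENERAL DISCUSSION

The earlier proofs of Theorem 2.1 reduce it to another central limit theorem for dependent variables. As Section 4 shows, the reduction can be made very short, but a complete account must still prove the martingale CLT and the ergodic theorem behind it. Section 2 replaces all three by two short lemmas. Apart from basic facts about integration and Hilbert space, it needs only Taylor's formula and Lévy's continuity theorem, the tools of the independent case.

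The proof also separates the roles of the hypotheses. Irreducibility lets the quadratic term of the expansion be replaced by its mean. Reversibility and finite asymptotic variance make the accumulated linear terms negligible for long blocks. Once these terms are dealt with, (2.7) is the recursion for independent blocks.
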